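\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hist}{\mathcal{H}}

\begin{document}

\title{A Projection Proof of Stagewise Incentive Compatibility in LQG Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma and Kumar introduced a layered Vickrey-Clarke-Groves (VCG) mechanism for Linear-Quadratic-Gaussian (LQG) agents with known parameters and private states. Their main theorem says that bidding the true state noise is dominant at each time, and that truthful bids maximize expected social welfare. We take dominance in the stagewise sense used in their proof: the past and present bids of the other agents are arbitrary, while the agent's own past bids and all future bids are truthful. This paper derives the theorem from one observation. Each layer is orthogonal to every adjustment of the allocation that is still possible when the layer is chosen. Both conclusions then follow from Pythagoras' theorem, with no backward induction, no Riccati equation, and no appeal to certainty equivalence.

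The proof also gives the exact loss from lying. It shows that the optimal bid is unique, as originally asserted, except at the last time instant and for agents with a zero coefficient in their dynamics or state cost. In those cases the bid has no effect on the allocation and uniqueness fails. An example shows that the conditions on past and future bids cannot be dropped.

The same proof covers independent non-Gaussian noises with zero mean and finite variance.
\end{abstract}

\section{Introduction}
A planner who allocates a resource among self-interested agents usually depends on information that only the agents have. Mechanism design looks for payments under which they are willing to disclose it. In a power system the planner is the Independent System Operator (ISO), which must match generation to consumption while maximizing the total utility of generators and loads. For a single round of bids, the Vickrey-Clarke-Groves (VCG) payments \cite{Vickrey,Groves} solve the problem by making each agent's net utility equal to the social welfare, up to a term that the agent cannot influence.

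When the agents are stochastic dynamic systems, new private information arrives at every step, and a bid made now changes later allocations and payments. For Linear-Quadratic-Gaussian (LQG) agents with known parameters, Ma and Kumar \cite{MK} let the ISO answer each round of bids with a new ``layer'' of allocations and payments. Their main result \cite[Theorem 5]{MK} is that truth-telling is then dominant for rational agents and maximizes social welfare. The proof is a backward induction. It imports the linear feedback solution of the balance-constrained control problem, compares the feedback laws of consecutive layers, and expands the expected future states, controls and payments term by term.

Our contribution is a proof that needs none of these steps. Social welfare is minus a squared length, so the ISO's choice of a layer is an orthogonal projection. A lie adjusts the allocation. This adjustment is orthogonal to the layers up to the present one, and orthogonal in expectation to the later ones, provided the later bids are truthful. The liar therefore loses exactly the expected squared length of the adjustment. The same identity, applied to the ISO, gives social welfare optimality. The only tools are projection in a finite-dimensional space and conditional expectation.

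Two points in the statement of the theorem need care. First, the dominance treated in the proof in \cite{MK} is stagewise. The other agents' past and present bids are arbitrary, but the agent's own past bids and all future bids are truthful. We prove the theorem in this sense for all admissible parameters, and show by example that it is false without these conditions. Second, \cite{MK} asserts that the optimal bid is always unique. We prove uniqueness whenever the bid can affect the allocation, and list the remaining cases, in which it fails.

Section \ref{RW} reviews related work. Section \ref{DET} sets up the projection for deterministic systems. Section \ref{LQG} describes the layered mechanism, proves the theorem, and gives the example. Section \ref{NG} treats non-Gaussian noise, and Section \ref{CR} contains closing remarks.

\section{Related Works}\label{RW}
Ma and Kumar announce the layered mechanism in \cite{MKconf} with a sketch of the induction, and give the full argument in \cite{MK}. The model, the mechanism and the theorem are theirs. So is the idea that later layers drop out because they have zero mean \cite[Lemma 2]{MK}. Their proof draws on Singh et al.\ \cite{SKX}, who study the ISO problem for price-taking agents.

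Cavallo et al.\ \cite{CPS} and Athey and Segal \cite{AS} extend the Groves mechanism to dynamic settings by paying each agent the reported utilities of the others in every period. The layered payments add up to such a payment, and identity \eqref{groves} below is this idea of Groves \cite{Groves} in its dynamic form. Those results start from an optimal stochastic policy. To apply them here, one must still show that the layers implement such a policy, and treat uniqueness separately. Satchidanandan and Dahleh \cite{SD} discuss the obstacles to dominance when strategies may depend on the history.

On the control side, Simon \cite{Simon} and Theil \cite{Theil} establish certainty equivalence for quadratic criteria. The welfare assertion of the theorem is an instance of their principle, which we prove directly. Treating quadratic control problems by projection is classical; see Luenberger \cite{Luenberger}. Ou et al.\ \cite{Ou} split a stochastic linear-quadratic problem into deterministic problems attached to the individual disturbances.

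We know of no proof of the theorem of Ma and Kumar other than their own. What is added here is the observation that the layers are projections along nested subspaces, and that this fact gives dominance, the uniqueness criterion and efficiency together. No result from the works above is assumed in the proofs.

\section{Deterministic Linear Systems with Quadratic Costs}\label{DET}
There are $N\ge2$ agents and times $0\le t\le T-1$. Agent $i$ has real parameters $a_i$, $b_i$, $q_i\le0$ and $r_i<0$, which form the diagonal matrices $A$, $B$, $Q$ and $R$. Its state $x_i(t)$ and control $u_i(t)$ are the $i$-th entries of $X(t)$ and $U(t)$.

A \emph{trajectory} is a sequence $z=(X(t),U(t))_{0\le t\le T-1}$ whose controls are \emph{balanced}, i.e., $\sum_i u_i(t)=0$ for all $t$. Its \emph{disturbance} at time $t$ is
\[
X(t)-AX(t-1)-BU(t-1),
\]
where $X(-1)=U(-1)=0$. A trajectory is a linear function of its controls and disturbances. The utility of agent $i$ along $z$ is
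\[
F_i(z):=\sum_{t=0}^{T-1}\big[q_ix_i^2(t)+r_iu_i^2(t)\big].
\]
The symmetric bilinear form
\[
\langle z,z'\rangle:=-\sum_{t=0}^{T-1}\big[X(t)^\top QX'(t)+U(t)^\top RU'(t)\big]
\]
is positive semidefinite. In terms of its seminorm, the social welfare is $\sum_iF_i(z)=-\|z\|^2$.

For $y\in\mathbb{R}^N$, let $\V_s(y)$ be the set of trajectories that vanish before time $s$ and whose only disturbance is $y$, at time $s$. It is a translate of the subspace $\V_s:=\V_s(0)$, which consists of the adjustments still possible at time $s$. These subspaces are nested:
\[
\V_0\supseteq\V_1\supseteq\dots\supseteq\V_{T-1}.
\]
An element of $\V_s$ is determined by its controls, and $R<0$. Hence the form is positive definite on $\V_s$, and $\V_s$ has an orthonormal basis $(\phi_l)$. For any $z$, the point $z-\sum_l\langle z,\phi_l\rangle\phi_l$ is the only point of $z+\V_s$ orthogonal to $\V_s$. By Pythagoras' theorem it is also the unique minimizer of $\|\cdot\|$ on $z+\V_s$.

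Let $M_sy$ denote the point of $\V_s(y)$ orthogonal to $\V_s$. Taking $z$ above to be the member of $\V_s(y)$ with zero controls shows that $M_s$ is linear.

\section{Linear Quadratic Gaussian Systems}\label{LQG}
Now let the states evolve as
\[
X(t+1)=AX(t)+BU(t)+W(t),
\]
and put $W(-1):=X(0)$. The vectors $W(-1),\dots,W(T-2)$ are independent, zero-mean and Gaussian. The ISO knows $A$, $B$, $Q$ and $R$. Only agent $i$ observes $x_i(t)$, and with it the noise $w_i(t-1)$.

Let $\Hist_t$ be the history at time $t$. It consists of $W(-1),\dots,W(t-1)$ and any independent randomization used up to time $t$. Write $\E_t$ for $\E[\,\cdot\mid\Hist_t]$. All bids and controls are \emph{nonanticipative}: those of time $t$ are $\Hist_t$-measurable. We thus allow a deviating agent to use even the noises of the others, which only strengthens the result.

The \emph{LQG ISO Mechanism} of \cite{MK} is as follows. At time $s$ the agents simultaneously submit bids $\hat x_i(s,s)$, forming a vector $\hat X(s,s)$. A bid is \emph{truthful} if it equals $w_i(s-1)$. The ISO selects the \emph{layer}
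\[
z_s=(\hat X(s,t),U(s,t))_{t}\in\V_s(\hat X(s,s))
\]
that maximizes $L_s:=\sum_jL_{s,j}$, where
\begin{align*}
L_{s,j}:=\sum_{t=s}^{T-1}\Big[&q_j\hat x_j^2(s,t)+2q_j\hat x_j(s,t)\sum_{\tau<s}\hat x_j(\tau,t)\\
&+r_ju_j^2(s,t)+2r_ju_j(s,t)\sum_{\tau<s}u_j(\tau,t)\Big].
\end{align*}
It applies the control $U(s)=\sum_{\tau\le s}U(\tau,s)$ and charges agent $i$
\[
p_i(s):=h_i(\hat X_{-i}(s,s))-\sum_{j\ne i}L_{s,j},
\]
where $h_i$ is an arbitrary function of the others' bids. The \emph{net utility} $J_i$ is the utility of agent $i$ along the true trajectory, minus $\sum_sp_i(s)$. When strategies are compared from time $k$ on, it makes no difference whether the utilities and payments before time $k$ are counted.

Let $\bar z_s:=z_0+\dots+z_s$, with $\bar z_{-1}:=0$. Expanding the squares shows that
\begin{equation}\label{increment}
L_{s,j}=F_j(\bar z_s)-F_j(\bar z_{s-1}).
\end{equation}
We call $\hat z:=\bar z_{T-1}$ the \emph{reported trajectory}. Its controls are those actually applied, and its disturbances are the bids.

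\begin{defn}\label{dominant}
Suppose that the bids of agent $i$ before time $k$, and all bids after time $k$, are truthful. Truth-telling is \emph{stagewise dominant} for agent $i$ at time $k$ if the bid $w_i(k-1)$ maximizes its expected net utility given $\Hist_k$, whatever the others bid at times $0,\dots,k$.
\end{defn}

This is the property addressed by the induction in \cite{MK}. The hypothesis that agents are rational is used there only to replace the later bids by the true noises, and the earlier bids of agent $i$ are identified with its earlier noises. Definition \ref{dominant} makes both conditions explicit.

\begin{lemma}[Layers are Projections]\label{layers}
Whatever the bids, $z_s=M_s\hat X(s,s)$. In particular, $z_s\perp\V_s$.
\end{lemma}
\begin{proof}
By \eqref{increment}, $L_s=\|\bar z_{s-1}\|^2-\|\bar z_s\|^2$. So the ISO minimizes $\|\bar z_s\|$ over a translate of $\V_s$, which gives $\bar z_s\perp\V_s$. For $s\ge1$ we likewise have $\bar z_{s-1}\perp\V_{s-1}\supseteq\V_s$. Subtracting, $z_s\perp\V_s$.
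\end{proof}

\begin{lemma}[Intertemporal Orthogonality]\label{pyth}
Suppose that all bids after time $k$ are truthful. Let $D$ be a random element of $\V_k$ with nonanticipative controls. Then
\[
\E_k\|\hat z+D\|^2=\E_k\|\hat z\|^2+\E_k\|D\|^2 .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{layers}, $\E_k\|\hat z\|^2<\infty$. If $\E_k\|D\|^2=\infty$, both sides are infinite by the triangle inequality. Otherwise it suffices to show that $\E_k\langle z_s,D\rangle=0$ for every $s$.

If $s\le k$, then $D\in\V_s$, so $\langle z_s,D\rangle=0$. If $s>k$, let $D'\in\V_0$ have the controls of $D$ before time $s$ and zero controls from time $s$ on. Then $D-D'\in\V_s$, so
\[
\langle z_s,D\rangle=\langle z_s,D'\rangle=\langle M_sW(s-1),D'\rangle .
\]
This has zero mean given $\Hist_{s-1}\supseteq\Hist_k$, because $D'$ is $\Hist_{s-1}$-measurable and $\E_{s-1}W(s-1)=0$.
\end{proof}

\begin{theorem}[Ma and Kumar, with the uniqueness clause corrected]\label{main}
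Let $A$, $B$, $Q\le0$ and $R<0$ be known. Under the LQG ISO Mechanism the following hold:
\begin{enumerate}
\item Truth-telling is stagewise dominant for every agent $i$ at every time $k$.
\item If $k\le T-2$ and $a_ib_iq_i\ne0$, the truthful bid is the unique maximizer in Definition \ref{dominant}. In all other cases, changing this bid alone changes neither the controls nor $J_i$.
\item If all bids are truthful, the mechanism maximizes expected social welfare over all balanced nonanticipative controls.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $z$ be $\hat z$ with the reported states of agent $i$ replaced by its true states. By \eqref{increment} the payments telescope, and
\begin{equation}\label{groves}
J_i=-\|z\|^2-\sum_sh_i(\hat X_{-i}(s,s)).
\end{equation}
In the setting of Definition \ref{dominant}, compare truth-telling, marked by a star, with any other strategy of agent $i$ from time $k$ on. The disturbances of $z$ are the true noises of agent $i$ and the bids of the others. These are the same under both strategies, as are the $h_i$ terms and the controls before time $k$. Hence $D:=z-z^*$ lies in $\V_k$, and its controls $U-U^*$ are nonanticipative. Under truth-telling $z^*=\hat z^*$, so Lemma \ref{pyth} gives
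\begin{equation}\label{loss}
\E_k[J_i^*-J_i]=\E_k\big[\|z^*+D\|^2-\|z^*\|^2\big]=\E_k\|D\|^2\ge0 .
\end{equation}

2) Let $e_i$ be the $i$-th unit vector. By Lemma \ref{layers}, adding $\delta\ne0$ to the time-$k$ bid changes only layer $k$, by $\delta M_ke_i$. If $M_ke_i$ has a nonzero control, the loss \eqref{loss} is positive. If not, then $D=0$, and the controls and $J_i$ are unchanged.

The second case occurs exactly when the member $f$ of $\V_k(e_i)$ with zero controls is orthogonal to $\V_k$. The states of $f$ are $a_i^{t-k}e_i$ for $t\ge k$. So for $v\in\V_k$ with controls $u_j(\tau)$,
\[
\langle f,v\rangle=-q_ib_i\sum_{k\le\tau<t\le T-1}a_i^{t-k}\,a_i^{t-1-\tau}\,u_i(\tau).
\]
This vanishes for all $v$ if $k=T-1$ or $a_ib_iq_i=0$. Otherwise, let the only nonzero control of $v$ be $e_i-e_j$ at time $T-2$, for some $j\ne i$. Then $\langle f,v\rangle=-q_ib_ia_i^{T-1-k}\ne0$.

3) With truthful bids, $\hat z$ is the true trajectory. Any other balanced nonanticipative control faces the same disturbances, so it produces a trajectory $\hat z+D$ with $D\in\V_0$. By Lemma \ref{pyth} with $k=0$, its expected social welfare is lower by $\E\|D\|^2$.
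\end{proof}

Identity \eqref{loss} already covers lies spread over several periods. The same proof also tells an agent what to do after it has lied.

\begin{cor}\label{after}
Let all bids before time $k$, and the others' bids at time $k$, be arbitrary. Let the others be truthful after time $k$. Then it is optimal for agent $i$, among all strategies from time $k$ on, to bid
\begin{equation}\label{correct}
x_i(k)-\sum_{s<k}\hat x_i(s,k)
\end{equation}
at time $k$ and to be truthful afterwards. The loss formula \eqref{loss} and part 2) of Theorem \ref{main} hold with this strategy in place of truth-telling.
\end{cor}
\begin{proof}
Under this strategy the reported and true states of agent $i$ agree from time $k$ on, and hence so do $z^*$ and $\hat z^*$. Since $D$ vanishes before time $k$, replacing $z^*$ by $\hat z^*$ does not change $\|z^*+D\|^2-\|z^*\|^2$. The rest of the proof is as before.
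\end{proof}

If the earlier bids of agent $i$ were truthful, \eqref{correct} equals $w_i(k-1)$.

\subsection{LQG systems with untruthful past or future bids}
This subsection is not needed for Theorem \ref{main}. It shows that neither condition in Definition \ref{dominant} can be dropped, even if agents bid optimally at all later times.

\begin{exmp}\label{ex}
Let $N=2$, $T=3$, $a_i=b_i=1$, $q_i=r_i=-1$ and $h_i\equiv0$. Suppose that agent 2 bids $x_2(0)+\delta$ at time $0$, with $\delta\ne0$. Let both agents be truthful at time $2$, where every bid is optimal. By Corollary \ref{after}, the unique optimal bid of each agent at time $1$ is \eqref{correct}. For agent 2 this is $w_2(0)-\delta$, which is not truthful. So the condition on an agent's own past bids is needed.

Now let both agents bid \eqref{correct} at time $1$, and consider the bid of agent 1 at time $0$. Let $\hat x_j(t)$ denote the reported states, and put $v:=u_1-u_2$, $\hat d:=\hat x_1-\hat x_2$ and $d:=x_1-\hat x_2$. Balanced controls do not affect the sum of the two states. So, up to terms that do not depend on the controls, the ISO minimizes $\frac12\sum_t(\hat d^2+v^2)$, while $J_1=-\frac12\sum_t(d^2+v^2)$ by \eqref{groves}. The ISO's deterministic problems give
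\[
v(0)=-\tfrac35\hat d(0),\qquad v(1)=-\tfrac12\hat d(1),\qquad v(2)=0 .
\]
The bids at time $1$ give
\[
\hat d(1)=d(1)=d(0)+v(0)+\delta+w_1(0)-w_2(0).
\]
Hence, up to a constant,
\[
\E_0J_1=-\tfrac12v(0)^2-\tfrac34\big(d(0)+v(0)+\delta\big)^2 .
\]
This is largest at $v(0)=-\frac35(d(0)+\delta)$, which agent 1 obtains by bidding $x_1(0)+\delta$. Its gain over truth-telling is $9\delta^2/20$. So the condition on future bids is needed too.\hfill$\square$
\end{exmp}

Thus the rationality hypothesis of \cite{MK} has to be read as the assumption that later bids are truthful, which is how it is used there. After a lie, this assumption does not follow from optimal play. The example also shows that the subgame perfect dominance in \cite[Corollary 1]{MK} does not hold against arbitrary future strategies of the other agents.

\section{Linear Non-Gaussian Agents}\label{NG}
The distribution of the noise entered only through Lemma \ref{pyth}.

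\begin{cor}
Theorem \ref{main} and Corollary \ref{after} hold whenever $W(-1),\dots,W(T-2)$ are independent, with zero mean and finite second moments.
\end{cor}
\begin{proof}
The arguments above use only square integrability and $\E_{s-1}W(s-1)=0$ for $s\ge1$.
\end{proof}

For such noises, \cite{MK} obtains optimality among linear feedback laws. When each agent observes its own state, as here, truthful bids in fact give optimality among all balanced nonanticipative controls, in agreement with classical certainty equivalence.

\section{Concluding Remarks}\label{CR}
The layers of the LQG ISO Mechanism are projections along nested subspaces, and its payments telescope. With known parameters, these two facts reduce stagewise dominance and social welfare optimality to a single Pythagorean identity, which also determines when the optimal bid is unique. We have not revisited the separate results of \cite{MK} on budget balance, individual rationality and Lagrange payments. Example \ref{ex} concerns only the layered payments, and does not decide whether another efficient mechanism can make truth-telling dominant against arbitrary future bids.

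\end{document}
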